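# WEIGHT DECAY WITH DIAGONAL HESSIAN PRECONDITIONING: A √2 THRESHOLD AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

We study decoupled weight decay preconditioned by the exact Hessian diagonal, without momentum, on smooth strongly convex losses with Lipschitz Hessian. One number $K$, proportional to the weight decay, the Hessian's Lipschitz constant and a bound on the weights, governs the problem. For $K<\sqrt2$ we construct a hidden objective on the ball of admissible weights. It gives a dimension-free $\mathcal O(1/\varepsilon)$ rate for small steps, provided $K/\sqrt2$ is below an explicit factor that tends to one with the preconditioner's condition number. For every $K>\sqrt2$ the method can fail under all schedules of small steps. Once $K$ exceeds an absolute constant, every randomized algorithm needs exponentially many queries in the dimension to approximate the method's fixed point, even for nearly perfectly conditioned losses.

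**Keywords** OASIS · AdaHessian · Weight Decay · Lower Bounds · Lyapunov Functions

## 1 Introduction

We start from the problem

$$\min_{w\in\mathbb R^d} f(w). \tag{1}$$

OASIS [Jahani et al., 2022] and AdaHessian [Yao et al., 2021] approach (1) by dividing the gradient by an estimate $D_t$ of the Hessian diagonal. Decoupled weight decay [Loshchilov and Hutter, 2019] then shrinks the weights without passing through $D_t$. With the exact diagonal and no momentum, this gives the following scheme.

**Algorithm 1** Diagonal Hessian preconditioning with weight decay

> **Require:** $f$, $w_0$, $\lambda>0$, step-sizes $\eta_t>0$
> **for** $t=0,1,\dots$ **do**
>   $D_t=\operatorname{diag}(\nabla^2 f(w_t))$
>   $w_{t+1}=w_t-\eta_tD_t^{-1}\nabla f(w_t)-\eta_t\lambda w_t$
> **end for**

Kreinin and Beznosikov [preprint] consider schemes with the Adam and OASIS preconditioners. For a regularizer $r$, here $\frac\lambda2\|w\|^2$, they introduce $\tilde r$ through $\nabla\tilde r=D_t\nabla r$ and put $\tilde F=f+\tilde r$. They derive an $\mathcal O(1/\varepsilon)$ bound for reaching $\|\nabla\tilde F\|^2\le\varepsilon$, and a linear rate under strong convexity. The theorems are stated for AdamW, but the proofs use only upper and lower bounds on $D_t$. They also treat $\tilde r$ as one fixed function, which is justified when $D_t$ is constant. We ask how far these two rates extend to Algorithm 1, where $D_tw_t$ need not be a gradient.

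Most related results concern Adam. Xie and Li [2024] describe the limits of AdamW, assuming that it converges. Ding et al. [2025] prove convergence when the decay term is also preconditioned. Wang and Ning [2026] find nonconvergent trajectories of continuous-time AdamW on a strictly convex loss with a degenerate minimizer. We know of no sharp threshold or oracle lower bound for Algorithm 1.

Our tools come from two other areas. Smith [1986] showed that bounded trajectories of area-contracting flows converge to equilibria; see also Li and Muldowney [1995]. Their argument uses the closing lemma and gives no rate. We instead construct a potential with dimension-free bounds. It has the "identity plus skew-symmetric" form proposed by Ao [2004]. Exponential lower bounds for Brouwer fixed points are due to Hirsch et al. [1989], with randomized and Euclidean versions by Babichenko [2016] and Rubinstein [2016]. We borrow the path-in-a-tube construction and the use of codewords as vertices. The additional difficulty is that the Hessian diagonal can only contribute a Jacobian of bounded *Frobenius* norm.

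Let $f$ be smooth and strongly convex with Lipschitz Hessian, and let $K$ be defined by (4) below. Our contributions are as follows.

- **A modified objective with the optimal angle.** For $K<\sqrt2$ there is an objective whose gradient follows the modified gradient, on a ball, within any angle larger than $\arcsin(K/\sqrt2)$. No angle smaller than this is possible in general. The usual monotonicity argument covers only $K<1$.
- **Limits of both rates.** With small steps and iterates in the ball, the $\mathcal O(1/\varepsilon)$ rate holds for $K<\sqrt2\cos\vartheta$, where $\vartheta$ measures the conditioning of the preconditioner. It fails for $K>\sqrt2$. The linear rate holds if also $K<1$, and fails for $K>1$.
- **A lower bound for all algorithms.** For $K$ above an absolute constant and any condition number in $(1,2]$, ordinary $\ell_2$ regularization approximates the fixed-point equation as well as any subexponential algorithm can in the worst case, up to a constant factor.

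## 2 Problem statement

Write $D(w)=\operatorname{diag}(\nabla^2f(w))$, the mean of the Rademacher estimator used in OASIS. The modified gradient is

$$G(w)=\nabla f(w)+\lambda D(w)w. \tag{2}$$

Its zeros are the fixed points of Algorithm 1. Following Kreinin and Beznosikov, we look for $w$ with $\|G(w)\|^2\le\varepsilon$. We treat two iterations together:

$$w_{t+1}=w_t-\eta_tP_t^{-1}G(w_t),\qquad P_t=D(w_t)\quad\text{or}\quad P_t=\alpha I, \tag{3}$$

where $\alpha$ is a lower bound on $D$. The first is Algorithm 1. The second takes plain steps along the modified gradient.

Vector norms are Euclidean, and $B_R=\{w:\|w\|\le R\}$. Matrices and higher derivatives carry operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

The difficulty comes from taking the diagonal. With the full Hessian in place of $D(w)$, the field (2) would be the gradient of $(1-\lambda)f(w)+\lambda\langle\nabla f(w),w\rangle$.

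## 3 Example

The following local computation shows where $\sqrt2$ comes from. The Appendix turns it into a global construction.

Split $\mathbb R^{2m}$ into two blocks of $m$ coordinates. Let $v_1,v_2$ be their normalized indicator vectors, $V=\operatorname{span}(v_1,v_2)$, and $w^\circ=\rho(v_1+v_2)$. Write

$$x=w-w^\circ=z_1v_1+z_2v_2+q_1+q_2,$$

where $q_j\perp v_j$ is supported on block $j$. Identify $V$ with $\mathbb C$, and put $z=z_1+iz_2$ and $\zeta_1+i\zeta_2=e^{i\beta}z$. For $\mu',b,M'>0$ let $\nu=(mb-\mu')/(m-1)$ and

$$f_0=\frac{\mu'}2|z|^2+\frac\nu2\sum_j\|q_j\|^2-\lambda b\langle w^\circ,w\rangle,\qquad \Pi=M'\sum_j\Big(\frac{\zeta_j^3}6-\frac{\zeta_j\|q_j\|^2}2\Big).$$

The Hessian of $f_0$ has eigenvalues $\mu',\nu$ and diagonal $bI$. On $V$, its modified gradient is $az$, where $a=\mu'+\lambda b$.

The Hessian of $\Pi$ is linear in $x$. In the orthogonal coordinates $(\zeta_j,q_j)$ it has blocks

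$$M'\begin{pmatrix}\zeta_j&-q_j^\top\\-q_j&-\zeta_jI\end{pmatrix}$$

of norm $M'(\zeta_j^2+\|q_j\|^2)^{1/2}$. Hence $\|\nabla^3\Pi\|\le M'$.

On $V$, each diagonal entry of $\nabla^2\Pi$ in block $j$, taken in the original coordinates, is within $2M'|z|/m$ of $-M'\zeta_j$. So the modified gradient of $f_0+\Pi$ on $V$ is

$$a(1-ke^{i\beta})z+\mathcal O(|z|/m+|z|^2),\qquad k=\frac{\lambda M'\rho}a=\frac{\lambda M'\|w^\circ\|}{\sqrt2\,a}.$$

When $k\cos\beta>1$ and $m$ is large, the fixed point repels within $V$.

## 4 Theory

**Assumption 1** (Smooth and strongly convex). *The function $f$ is $C^3$, and $\mu I\preceq\nabla^2f(w)\preceq LI$ for all $w$, with $\mu>0$.*

**Assumption 2** (Lipschitz Hessian). *For all $w$, $\|\nabla^3f(w)\|\le M$.*

**Assumption 3** (Bounded preconditioner). *For all $w$, $\alpha I\preceq D(w)\preceq\Gamma I$, where $\mu\le\alpha\le\Gamma\le L$.*

Assumption 1 implies Assumption 3 with $\alpha=\mu$ and $\Gamma=L$. For a radius $R>0$ define

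$$\tilde\mu=\mu+\lambda\alpha,\qquad \tilde L=L+\lambda\Gamma+\lambda MR,\qquad K=\frac{\lambda MR}{\tilde\mu}. \tag{4}$$

**Theorem 1.** *Let $0<\varphi<\pi/2$.*

*(a) Suppose Assumptions 1–3 hold and $K<\sqrt2\sin\varphi$. Then there are a $C^1$ function $\tilde F$ and skew-symmetric matrices $\Omega(w)$ such that on $B_R$*

$$\nabla\tilde F=(I+\Omega)G,\qquad\|\Omega\|\le\tan\varphi. \tag{5}$$

*Thus $\nabla\tilde F$ and $G$ have the same zeros in $B_R$, and elsewhere in $B_R$ they form an angle of at most $\varphi$. If also $K<1$, then on $B_R$*

$$\|G\|^2\ge(1-K)\tilde\mu\,(\tilde F-\tilde F^*),\qquad \tilde F^*=\min_{B_R}\tilde F. \tag{6}$$

*(b) For any parameters with $\alpha<\Gamma$ and $K>\sqrt2\sin\varphi$, some $f$ satisfying Assumptions 1–3 has the following property. No $C^1$ function has a nonzero gradient within angle $\varphi$ of $G$ at every point of $B_R$ where $G\neq0$.*

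For Algorithm 1, define $\vartheta\in[0,\pi/2)$ by $\cos\vartheta=2\sqrt{\alpha\Gamma}/(\alpha+\Gamma)$. For $P_t=\alpha I$, put $\vartheta=0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $K<\sqrt2\cos\vartheta$. Choose $\varphi$ with $\arcsin(K/\sqrt2)<\varphi<\pi/2-\vartheta$, put $\sigma=1-\tan\varphi\tan\vartheta>0$, and run (3) with a constant step-size*

$$\eta\le\frac{\sigma\alpha\cos\varphi}{\tilde L}.$$

*If $w_0,\dots,w_T\in B_R$, then*

$$\sum_{t<T}\|G(w_t)\|^2\le\frac{2\Gamma\Delta_0}{\sigma\eta},\qquad\Delta_0=\tilde F(w_0)-\tilde F^*\le\frac{2R\|G(w_0)\|+2\tilde LR^2}{\cos\varphi}.$$

*Hence $T=\mathcal O(\Gamma\Delta_0/(\sigma\eta\varepsilon))$ iterations suffice. If also $K<1$, then for $t<T$*

$$\|G(w_t)\|^2\le\frac{2\Gamma\Delta_0}{\sigma\eta}\Big(1-\frac{\sigma\eta(1-K)\tilde\mu}{2\Gamma}\Big)^t.$$

*The iterates do stay in $B_R$ whenever $w_0=0$ and $R\ge2\|\nabla f(0)\|/\mu$.*

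**Theorem 3.** *Fix any parameters with $\alpha<\Gamma$, and either iteration in (3).*

*(a) If $K>1$, there is $c_1>0$, depending only on the parameters, with the following property. For every $\varepsilon>0$ there are $w_0$ and an $f$ satisfying Assumptions 1–3 such that, for all step-sizes $\eta_t\le\alpha/\tilde L$,*

$$w_t\in B_R\quad\text{and}\quad\|G(w_t)\|^2>\varepsilon\qquad\text{for all }t\le c_1/\sqrt\varepsilon.$$

*(b) If $K>\sqrt2$, there are $\varepsilon_0>0$ and an $f$ satisfying Assumptions 1–3 such that, for $w_0=0$ and all step-sizes $\eta_t\le\alpha/(2\tilde L)$,*

$$w_t\in B_R\quad\text{and}\quad\|G(w_t)\|^2\ge\varepsilon_0\qquad\text{for all }t.$$

For $P_t=\alpha I$ the two thresholds are therefore exactly $1$ and $\sqrt2$. For Algorithm 1, the threshold for a linear rate is exactly $1$ when $1<\Gamma/\alpha\le3+2\sqrt2$. Its threshold for convergence lies in $[\sqrt2\cos\vartheta,\sqrt2]$. This interval is $[4/3,\sqrt2]$ at $\Gamma/\alpha=2$ and shrinks to $\sqrt2$ as $\Gamma/\alpha\to1$.

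In the next theorem, an algorithm may query any point of $\mathbb R^d$ and receives the value and all derivatives of $f$ there. Its output counts as a query.

**Theorem 4.** *There are absolute constants $K_0,d_0,c>0$ with the following property. Let $\mu<L\le2\mu$, $\alpha=\mu$, $\Gamma=L$, and let $\lambda,M,R>0$ satisfy $K\ge K_0$. For every even $d\ge d_0$ and every randomized algorithm, there is a $C^\infty$ function $f$ on $\mathbb R^d$, satisfying Assumptions 1–3 and $\|\nabla f(0)\|\le\tilde\mu R$, such that with probability at least $1/2$ all of the first $\lfloor e^{cd}\rfloor$ queries have*

$$\|G(w)\|>c\,\lambda(L-\mu)R.$$

A zero of $G$ exists in this setting by Brouwer's theorem, because $\langle G(w),w\rangle\ge0$ on $\partial B_R$.

The accuracy in Theorem 4 is optimal up to the constant. For $b=(L+\mu)/2$, the minimizer of $f+\frac{\lambda b}2\|w\|^2$ lies in $B_R$, and gradient descent converges to it linearly. At that point

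$$\|G(w)\|=\lambda\|(D(w)-bI)w\|\le\tfrac12\lambda(L-\mu)R.$$

We do not determine the best $K_0$, the exact threshold for Algorithm 1 at a fixed $\Gamma/\alpha>1$, or the exact exponent of $\varepsilon$ for $1<K<\sqrt2$.

## 5 Appendix

Throughout, $\Theta$ is a fixed nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### Proof of Theorem 1(a)

**The Jacobian.** Choose $R'>R$ so that $K'=\lambda MR'/\tilde\mu\le\sqrt2\sin\varphi$. If $K<1$, require also $K'\le(1+K)/2$.

Take a smooth, concave, nondecreasing $\varrho\le R'$ with $\varrho(s)=s$ on $[0,R]$. Let $Q(w)=\varrho(\|w\|)w/\|w\|$, with $Q(0)=0$. Since $0\le\varrho'(s)\le\varrho(s)/s$, we have $\|w\|\,\|\nabla Q(w)\|\le R'$.

In this proof, replace $G$ by $\nabla f(w)+\lambda D(Q(w))w$, which changes nothing on $B_R$. Its Jacobian is $J=S+E$. Here $S=\nabla^2f+\lambda D(Q(w))$ is symmetric, with $\tilde\mu I\preceq S\preceq(L+\lambda\Gamma)I$. Row $i$ of $E$ is $\lambda w_i\nabla D_{ii}(Q(w))^\top\nabla Q(w)$. Assumption 2 gives $\|\nabla D_{ii}\|\le M$, so

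$$\|E\|_F\le\lambda M\|w\|\,\|\nabla Q(w)\|\le K'\tilde\mu. \tag{7}$$

In particular, $J$ is bounded on $\mathbb R^d$, and $\|J\|\le\tilde L$ on $B_R$.

For orthonormal $e_1,e_2$, write $J_{ij}=\langle e_i,Je_j\rangle$, and likewise for $E$. Put

$$\tau=J_{11}+J_{22},\qquad \xi=E_{11}+E_{22},\qquad \omega=J_{21}-J_{12}=E_{21}-E_{12}.$$

Then $\tau\ge2\tilde\mu+\xi$ and $\xi^2+\omega^2\le2\|E\|_F^2\le(2\tilde\mu\sin\varphi)^2$. By Cauchy–Schwarz, $|\omega|\cos\varphi-\xi\sin\varphi\le2\tilde\mu\sin\varphi$. Therefore

$$\tau\ge\tau_0:=2\tilde\mu(1-\sin\varphi)>0,\qquad|\omega|\le\tau\tan\varphi. \tag{8}$$

**The matrix $\Omega$.** Let $\Phi_t$ be the flow of $\dot w=-G(w)$. Put $X_t=\nabla\Phi_t(w)$, $J_t=J(\Phi_t(w))$ and $g_t=G(\Phi_t(w))$. Then $\dot X_t=-J_tX_t$ and $\dot g_t=-J_tg_t$, so $g_t=X_tG(w)$. Define the skew-symmetric matrix

$$\Omega_T(w)=\int_0^TX_t^\top(J_t^\top-J_t)X_t\,dt.$$

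For $d=1$ it is zero. Otherwise, fix orthonormal $u,v$, and let $A_t$ be the area of the parallelogram spanned by $X_tu$ and $X_tv$. Evaluate $\tau$ and $\omega$ for $J_t$ on an orthonormal basis of their span. Then $A_0=1$ and $\dot A_t=-\tau A_t$, so $A_t\le e^{-\tau_0t}$. By (8),

$$|\langle X_tu,(J_t^\top-J_t)X_tv\rangle|=|\omega|A_t\le-\dot A_t\tan\varphi.$$

The norm of a skew-symmetric matrix is attained on an orthonormal pair. Integrating, we find that $\Omega_T$ converges uniformly to a continuous $\Omega$ with $\|\Omega\|\le\tan\varphi$.

**The potential.** Let $U_T(w)=\int_0^T\|g_t\|^2dt$. We have

$$\nabla U_T=2\int_0^TX_t^\top J_t^\top g_t\,dt,\qquad\frac d{dt}(X_t^\top g_t)=-X_t^\top(J_t^\top+J_t)g_t.$$

Splitting $2J_t^\top=(J_t^\top+J_t)+(J_t^\top-J_t)$ gives

$$(I+\Omega_T)G=\nabla U_T+X_T^\top g_T.$$

Integrate this identity around a triangle. The gradient contributes zero. The last term contributes the circulation of $G$ around the image of the triangle under $\Phi_T$.

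Stokes' formula extends to $C^1$ maps by smooth approximation. It bounds this circulation by $2\sup\|J\|\,e^{-\tau_0T}$ times the area of the triangle. Letting $T\to\infty$, the continuous field $(I+\Omega)G$ has zero circulation around every triangle. It is therefore the gradient of a $C^1$ function $\tilde F$. This proves (5), and the angle bound follows from $\Omega G\perp G$.

If $K<1$, then (7) shows that $G$ is strongly monotone with constant $(1-K)\tilde\mu/2$. The flow converges to its unique zero $w^*$, and $\|g_t\|^2\le e^{-(1-K)\tilde\mu t}\|G(w)\|^2$. Hence

$$0\le\tilde F(w)-\tilde F(w^*)=\int_0^\infty\|g_t\|^2dt\le\frac{\|G(w)\|^2}{(1-K)\tilde\mu},$$

which implies (6). □

### Proof of Theorem 2

Put $g=G(w_t)$ and $u=P_t^{-1}g$. The angle between them is at most $\vartheta$. For $P_t=D(w_t)$ this is the Kantorovich inequality: $(\Gamma I-P_t)(P_t-\alpha I)\succeq0$ gives

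$$(\alpha+\Gamma)\langle g,u\rangle\ge\|g\|^2+\alpha\Gamma\|u\|^2\ge2\sqrt{\alpha\Gamma}\,\|g\|\|u\|.$$

For skew-symmetric $\Omega$, only the component of $g$ orthogonal to $u$ contributes to $\langle\Omega g,u\rangle$. Hence, at every $w\in B_R$,

$$\langle(I+\Omega(w))g,u\rangle\ge\sigma\langle g,u\rangle,\qquad\|I+\Omega(w)\|\le1/\cos\varphi.$$

Integrate (5) from $w_t$ to $w_{t+1}$, using that $G$ is $\tilde L$-Lipschitz on $B_R$ and that $\alpha\|u\|^2\le\langle g,u\rangle$:

$$\tilde F(w_{t+1})-\tilde F(w_t)\le-\sigma\eta\langle g,u\rangle+\frac{\tilde L\eta^2\|u\|^2}{2\cos\varphi}\le-\frac{\sigma\eta}2\langle g,u\rangle\le-\frac{\sigma\eta}{2\Gamma}\|g\|^2. \tag{9}$$

Summing gives the first rate. The bound on $\Delta_0$ follows by integrating $\|\nabla\tilde F\|\le\|G\|/\cos\varphi$ along a segment from $w_0$ of length at most $2R$.

If $K<1$, then (6) and (9) contract $\tilde F(w_t)-\tilde F^*$ by the stated factor at each step. Inequality (9) also gives $\|g\|^2\le2\Gamma(\tilde F(w_t)-\tilde F^*)/(\sigma\eta)$, and the second rate follows.

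Finally, let $w_0=0$, and note that $\eta\le\alpha/(L+\lambda\Gamma)$. In Algorithm 1, $w_{t+1}$ is a convex combination of $0$ and $w_t-\frac\eta{1-\eta\lambda}D_t^{-1}\nabla f(w_t)$. The latter step does not increase $f$, since $\eta/(1-\eta\lambda)\le\alpha/L$. By induction $f(w_t)\le f(0)$, and strong convexity gives $\|w_t\|\le2\|\nabla f(0)\|/\mu$.

For $P_t=\alpha I$, write $G(w_t)=\nabla f(0)+Hw_t$ with $H$ symmetric and $\tilde\mu I\preceq H\preceq(L+\lambda\Gamma)I$. Induction gives $\|w_t\|\le\|\nabla f(0)\|/\tilde\mu$. □

### Proofs of Theorem 1(b) and Theorem 3

**A global version of the example.** Use the notation of Section 3. Fix $0<k<K/\sqrt2$, an angle $\beta$, and $\delta>0$. Choose $\mu'\in(\mu,L)$, $b\in(\alpha,\Gamma)$ and $\rho<R/\sqrt2$ so close to $\mu$, $\alpha$ and $R/\sqrt2$ that

$$M':=\frac{ka}{\lambda\rho}<M.$$

For large $m$ we have $\nu\in(\mu,L)$. For $\Lambda\ge1$ and $\ell>0$ define

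$$\chi(x)=\Theta\Big(\frac1\Lambda\ln\frac\ell{\|x\|}\Big),\quad\chi(0)=1,\qquad f=f_0+\chi\Pi.$$

Then $\chi=0$ for $\|x\|\ge\ell$, and $\chi=1$ for $\|x\|\le\ell_0:=\ell e^{-\Lambda}$.

For $j=1,2,3$ we have $\|\nabla^j\chi\|=\mathcal O(\Lambda^{-1}\|x\|^{-j})$. The product rule gives

$$\nabla^j(\chi\Pi)=\chi\nabla^j\Pi+\mathcal O(\Lambda^{-1}\|x\|^{3-j}),$$

with constants independent of $m,\Lambda,\ell$. Thus Assumption 2 holds for large $\Lambda$. Since $\|\nabla^2(\chi\Pi)\|=\mathcal O(\ell)$, Assumptions 1 and 3 hold for small $\ell$. We also require $\ell\le\|w^\circ\|\le R-2\ell$.

The function $f$ is invariant under permutations within each block. So on $V$ both $\nabla f$ and $D$ are constant on blocks, and $V$ is invariant under (3). If $D_j$ is the value of $D$ on block $j$, then on $V$

$$\langle G,v_j\rangle=az_j+\partial_{z_j}(\chi\Pi)+\lambda(D_j-b)(\rho+z_j),$$

$$D_j-b=-\chi M'\zeta_j+\mathcal O\big((m^{-1}+\Lambda^{-1})|z|\big).$$

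The terms $\partial_{z_j}(\chi\Pi)$ and $(D_j-b)z_j$ are $\mathcal O(\ell|z|)$. For large $m,\Lambda$ and small $\ell$, we therefore have on all of $V$

$$|G-a(1-\chi ke^{i\beta})z|\le\delta a|z|,\qquad\|D-bI\|\le\delta b. \tag{10}$$

**Theorem 1(b).** Take $\sin\varphi<k<\min\{1,K/\sqrt2\}$, and choose $\beta$ with $\arg(1-ke^{i\beta})=\arcsin k$. For small $\delta$, (10) gives $G\neq0$ and $\arg(G/z)\in(\varphi,\pi-\varphi)$ on the circle $|z|=\ell_0$ in $V$.

On this circle, $G$ makes an angle smaller than $\pi/2-\varphi$ with the counterclockwise tangent. A function with nonzero gradient within angle $\varphi$ of $G$ would increase strictly all the way around the circle, which is impossible. □

**Theorem 3(b).** Take $1<k<K/\sqrt2$ and $\beta\in(0,\pi/2)$ with $k\cos\beta>1$. For every real $\chi$ we have $|1-\chi ke^{i\beta}|\ge\sin\beta$. So for small $\delta$, (10) gives

$$|G|\ge\tfrac12a|z|\sin\beta\quad\text{on }V,\qquad\langle P^{-1}G,z\rangle\le0\quad\text{for }|z|\le\ell_0,$$

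for both $P=D(w)$ and $P=\alpha I$.

Let $z^{(t)}$ be the coordinate of $w_t$, which lies in $V$ because $w_0=0$. Since $G(w^\circ)=0$ and $\eta_t\le\alpha/(2\tilde L)$, we have $|z^{(t+1)}-z^{(t)}|\le|z^{(t)}|/2$ whenever $w_t\in B_R$.

For $|z|\ge\ell$ we have $G=az$ and $D=bI$, so a step multiplies $z$ by a number in $[1/2,1]$. The iterates thus follow the segment from $0$ to $w^\circ$ while $|z|\ge\ell$. Once $|z|<\ell$, they satisfy $|z|\le2\ell$ forever. In particular they stay in $B_R$.

A step from $|z|\le\ell_0$ does not decrease $|z|$, and any other step at most halves it. Hence $|z^{(t)}|\ge\ell_0/2$ and $\|G(w_t)\|\ge\frac14a\ell_0\sin\beta$ for all $t$. □

**Theorem 3(a).** Use a single block, with $w^\circ=\rho v_1$ and $\zeta=z\in\mathbb R$. Since $K>1$, we can choose $\mu',b$, $\rho<R$ and $m$ as before so that

$$M':=\frac a{\lambda\rho(1-2/m)}<M.$$

Before cutting off, add to $\Pi$ the term $\frac12\psi(z)\|q_1\|^2$, where

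$$\psi(z)=\frac{(a/\rho-M'/2)z^2}{\lambda(1-1/m)(\rho+z)}.$$

Its $j$-th derivative is $\mathcal O(\|x\|^{4-j})$ near zero. So Assumptions 1–3 still hold for large $\Lambda$ and small $\ell<\min\{\rho/2,R-\rho\}$. On the segment $q_1=0$, $|z|\le\ell_0$, we get exactly

$$G=az+\frac{M'z^2}2+\lambda(\rho+z)\Big[-\Big(1-\frac2m\Big)M'z+\Big(1-\frac1m\Big)\psi(z)\Big]=0.$$

Now add the linear function $2\sqrt\varepsilon\,z$ to $f$. The Hessian is unchanged, and $\|G\|^2=4\varepsilon$ on the segment. From $w_0=w^\circ$, each step moves along the segment by at most $2\sqrt\varepsilon/\tilde L$. The claim follows with $c_1=\tilde L\ell_0/2$. □

### Proof of Theorem 4

Let $d=2n$, $T=\lfloor e^{cd}\rfloor$ and $N=4T$. All constants in $\mathcal O(\cdot)$ below are absolute.

**Step 1: a path.** Let $u_0=0$, and let $u_1,\dots,u_N$ be independent and uniform in $\{\pm n^{-1/2}\}^n$. Call them *good* if $|\langle u_i,u_j\rangle|\le1/100$ for $i\ne j$. By Hoeffding's inequality, this fails with probability at most $N^2e^{-n/20000}$. The estimates in Steps 1–3 assume good vectors.

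Let $\gamma:[0,N]\to\mathbb R^n$ interpolate $\gamma(j)=u_j$ linearly. It is $2$-Lipschitz and lies in the unit ball. Moreover,

$$\|\gamma(t)-\gamma(t')\|\ge\tfrac14\min\{1,|t-t'|\}, \tag{11}$$

$$\|\gamma(t)-\theta\gamma(t')\|\ge\tfrac14\qquad\text{if }t'\le t-2,\ \theta\in[0,1]. \tag{12}$$

Indeed, each difference combines at most four of $u_1,\dots,u_N$, whose Gram matrix is at least $0.97I$. In (11) with $t'<t$, the coefficient of $u_{\lceil t\rceil}$ or of a nonzero $u_{\lceil t\rceil-1}$ is at least $\frac13\min\{1,t-t'\}$. In (12), the vertex nearest to $t$ has coefficient at least $1/2$.

We also use a smooth parametrization. On $[j-1,j]$ put

$$\tilde\gamma(t)=u_{j-1}+\Theta(t-j+1)(u_j-u_{j-1}),$$

and extend it by constants outside $[0,N]$. For $t\in[0,N]$ we have $\tilde\gamma(t)=\gamma(t')$ with $|t-t'|\le1$.

**Step 2: a map with no early fixed point.** Let $r_0=10^{-3}$, $r_1=r_0/4$ and $r_2=r_1/4$. For $r\in\{r_0,r_1,r_2\}$ and $z\in\mathbb R^n$ define

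$$k_r(z,t)=\Theta\Big(\frac{9-\|z-\gamma(t)\|^2/r^2}5\Big),\quad I_r(z)=\int_0^Nk_r(z,t)\,dt,\quad\chi_r(z)=\Theta\Big(\frac{2I_r(z)}r\Big).$$

Within distance $r$ of the path, $I_r\ge r/2$ and $\chi_r=1$. At distance at least $3r$, $\chi_r=0$. By (11), the support of $k_r(z,\cdot)$ has diameter at most $24r$.

Within distance $r_0$ of the path, put $\hat t(z)=I_{r_0}(z)^{-1}\int_0^Nt\,k_{r_0}(z,t)\,dt$. Then

$$\|z-\gamma(\hat t(z))\|\le3r_0+48r_0<0.06. \tag{13}$$

Define

$$H(z)=\chi_{r_1}(z)\,\tilde\gamma\big(\hat t(z)+6\chi_{r_2}(z)-3\big),$$

with $H=0$ where $\chi_{r_1}=0$. This map is smooth and vanishes for $\|z\|\ge2$.

The derivatives of orders one to three of $\chi_r$ and $\hat t$ are $\mathcal O(1)$. This follows from the bounded supports in $t$; for $\hat t$, subtract a point of the support from $t$ before differentiating. Each coordinate of $\tilde\gamma$ and its first three derivatives are $\mathcal O(n^{-1/2})$. Therefore the functions $h_i=\sqrt n\,H_i$ satisfy

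$$\|\nabla^jh_i\|=\mathcal O(1),\qquad j=0,1,2,3. \tag{14}$$

We claim that

$$\|H(z)-z\|\le r_2\quad\Longrightarrow\quad\hat t(z)\text{ is defined and }\hat t(z)>N-3. \tag{15}$$

Suppose first that $\chi_{r_1}(z)=1$ or $H(z)=0$. Then $H(z)$ lies on the path, so $z$ is within $r_2$ of the path and both cutoffs equal one. Thus $H(z)=\tilde\gamma(\hat t+3)$. If $\hat t\le N-3$, this point is at distance at least $1/4$ from $\gamma(\hat t)$ by (11), contradicting (13).

Otherwise $0<\chi_{r_1}(z)<1$ and $H(z)\neq0$. Then $z$ is farther than $r_1>3r_2$ from the path, so $\chi_{r_2}(z)=0$. Since $H(z)\ne0$, we have $\hat t>3$ and $H(z)=\chi_{r_1}(z)\gamma(t')$ with $t'\le\hat t-2$. Now (12) contradicts (13). This proves (15).

**Step 3: placing the map on the Hessian diagonal.** Pair the coordinates of $w$ as $w_i^\pm=(p_i\pm q_i)/\sqrt2$. For a small absolute constant $\delta>0$, set

$$b=\frac{L+\mu}2,\quad a=(1+\lambda)b,\quad s=\delta(L-\mu),\quad\rho=\frac R2,\quad\ell=\frac{\lambda s\rho}a,\quad p^\circ=\frac\rho{\sqrt n}\mathbf 1.$$

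Both $s/a$ and $\lambda s/a$ are at most $\delta$. With $z=(p-p^\circ)/\ell$ and $y=q/\ell$, define

$$\Psi(z,y)=-\Theta(2-\|y\|^2)\sum_ih_i(z)y_i^2,\qquad f(w)=\frac b2\|w\|^2-a\langle p^\circ,p\rangle+s\ell^2\Psi(z,y).$$

The function $\Psi$ is supported in $\|z\|,\|y\|\le2$. By (14) and $\sum_i|y_iy_i'|\le\|y\|\|y'\|$, its derivatives up to order three are bounded by an absolute constant $C$.

It follows that $\|\nabla^2f-bI\|\le Cs$, which gives Assumptions 1 and 3 when $\delta\le1/(2C)$. Since $a\le\frac32\tilde\mu$,

$$\|\nabla^3f\|\le\frac{Cs}\ell=\frac{2Ca}{\lambda R}\le\frac{3C\tilde\mu}{\lambda R}.$$

So Assumption 2 holds when $K\ge K_0:=3C$. At $w=0$ we have $\|z\|\ge1/\delta>2$, and hence $\|\nabla f(0)\|=a\rho\le\tilde\mu R$.

The diagonal entries of $\nabla^2f$ are $b+s(A_i\pm A_i')$, where

$$A_i=\tfrac12(\Psi_{z_iz_i}+\Psi_{y_iy_i}),\qquad A_i'=\Psi_{z_iy_i}.$$

In the coordinates $(p,q)$, formula (2) becomes

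$$\frac{G_{p_i}}{a\ell}=z_i+\frac{A_i}{\sqrt n}+\frac sa\Psi_{z_i}+\frac{\lambda s}a(A_iz_i+A_i'y_i),$$

$$\frac{G_{q_i}}{a\ell}=y_i+\frac{A_i'}{\sqrt n}+\frac sa\Psi_{y_i}+\frac{\lambda s}a(A_iy_i+A_i'z_i).$$

In each line, the last two terms form a vector of norm $\mathcal O(\delta)$.

Since $\Psi$ is even in each $y_i$, we have $|A_i'|\le C|y_i|$. Since $A_i(z,0)=-h_i(z)$, we have $|A_i+h_i|\le C\|y\|$, and so $\|A/\sqrt n+H(z)\|\le C\|y\|$.

Let $\sqrt n\ge2C$ and suppose $\|G(w)\|\le\delta a\ell$. The second line gives $\|y\|=\mathcal O(\delta)$, and then the first gives $\|z-H(z)\|=\mathcal O(\delta)$. Fix $\delta$ so small that this is at most $r_2$. By (15),

$$\|G(w)\|\le\tfrac12\delta^2\lambda(L-\mu)R\quad\Longrightarrow\quad\hat t(z)\text{ is defined and }\hat t(z)>N-3. \tag{16}$$

**Step 4: hiding the path.** We use the standard random-direction argument, as in Carmon et al. [2020]. Call $z$ *$j$-blind* if $\|z\|>2$, or if $\langle z,u_i\rangle<1/4$ for all $i>j$. This is an open condition.

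For good vectors, a $j$-blind point is farther than $0.06$ from $\gamma(t)$ for every $t\ge j+1$. Otherwise $\|z\|\le2$, and the integer $i$ nearest to $t$ would give $\langle z,u_i\rangle\ge0.5-0.005-0.06>1/4$.

Let $H^{(j)}$ be defined like $H$, with the path and all integrals restricted to $[0,j+1]$ in the definitions of $\chi_r$ and $\hat t$. Let $f^{(j)}$ be the resulting loss. These are defined for all choices of the vectors and depend only on $u_1,\dots,u_{j+4}$. For good vectors, $f=f^{(j)}$ near every point whose coordinate $z$ is $j$-blind. At such a point, $\hat t\le j+1$ whenever it is defined.

Run the algorithm, answering query number $e=0,\dots,T-1$ with $f^{(4e)}$. That query depends only on the random seed and $u_1,\dots,u_{4e}$. By Hoeffding's inequality, it fails to be $4e$-blind with probability at most $Ne^{-n/128}$.

Thus the vectors are good and all queries are blind with probability at least

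$$1-N^2e^{-n/20000}-TNe^{-n/128}\ge\tfrac12,$$

provided $c$ is small and $d$ is large. On this event the run coincides with the true run on $f$. Every query then has $\hat t\le4(T-1)+1=N-3$ whenever $\hat t$ is defined. By (16), all queries satisfy $\|G(w)\|>c\lambda(L-\mu)R$, provided $c\le\delta^2/2$.

Averaging over the vectors gives one good choice for which this holds with probability at least $1/2$ over the seed. □

## References

Ping Ao. Potential in stochastic differential equations: novel construction. *Journal of Physics A*, 37(3):L25–L30, 2004.

Yakov Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Kuangyu Ding, Nachuan Xiao, and Kim-Chuan Toh. Adam-family methods with decoupled weight decay in deep learning. *Transactions on Machine Learning Research*, 2025.

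Michael D. Hirsch, Christos H. Papadimitriou, and Stephen A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

Majid Jahani, Sergey Rusakov, Zheng Shi, Peter Richtárik, Michael W. Mahoney, and Martin Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. In *ICLR*, 2022.

M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint.

Michael Y. Li and James S. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain Journal of Mathematics*, 25(1), 1995.

Ilya Loshchilov and Frank Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

Aviad Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

Russell A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proceedings of the Royal Society of Edinburgh A*, 104:235–259, 1986.

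Bangjie Wang and Ning Ning. On the convergence of continuous-time AdamW. *arXiv preprint arXiv:2611.20437*, 2026.

Shuo Xie and Zhiyuan Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *arXiv preprint arXiv:2404.04454*, 2024.

Zhewei Yao, Amir Gholami, Sheng Shen, Mustafa Mustafa, Kurt Keutzer, and Michael Mahoney. AdaHessian: An adaptive second order optimizer for machine learning. In *AAAI*, 2021.
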